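# Optimal Answer Set Planning Beyond Polynomial Plan Length

Claude

*Autonomous unpublished manuscript*

## Abstract

Eiter, Faber, Leone, Pfeifer, and Polleres showed that computing optimal optimistic and secure plans in the language $\mathcal K^c$ is complete for $\mathrm F\Delta_2^P$ and $\mathrm F\Delta_4^P$, respectively. Their theorem concerns propositional domains, polynomial plan length, and nonnegative costs that do not depend on fluents. We keep the propositional setting and remove the other restrictions, measuring a plan by the least initial budget that it never overdraws. If the plan length is given in binary, computing the optimal secure cost is $\mathrm{FP}^{\mathrm{NEXP}}$-complete, already in $\mathcal K^c$ with costs 0 and 1. For arbitrary plan length and time-independent costs, optimal secure plans remain computable. The associated decision problem is 2-EXPSPACE-complete for deterministic domains and Ackermann-complete in general. In this setting we also study approximation, where the budget and all production are multiplied by a factor $\rho>1$. Any such factor lowers the deterministic case to EXPSPACE. The general case stays Ackermann-hard for every constant $\rho$, and even for certain doubly exponential $\rho$.

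## 1. Introduction

Declarative planning languages describe actions whose effects may be nondeterministic and whose initial situation may be only partly known. The language $\mathcal K$ (Eiter et al., 2004) distinguishes *optimistic* plans, which reach the goal in some evolution, from *secure* plans, which reach it in all of them. Its extension $\mathcal K^c$ (Eiter et al., 2003) adds action costs. The main complexity result for $\mathcal K^c$, Theorem 4.5 of that paper, classifies optimal propositional planning at polynomial plan length.

However, a cheapest plan need not be short. Moreover, the cost of an action often depends on the state, and some actions replenish a resource. Eiter et al. noted the complexity of testing a cost bound when the given length is not polynomial. They left a finer analysis, fluent-dependent costs, and negative costs to future work. We address these three issues together. Our contributions, all for propositional domains, are as follows.

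- We define a conservative extension $\mathcal K^\pm$ of $\mathcal K^c$ with signed, fluent-dependent costs, and show that the theorem of Eiter et al. holds for it.

- For plan length in binary, we prove that computing the optimal secure cost is $\mathrm{FP}^{\mathrm{NEXP}}$-complete. Hardness holds in the original language.

- For arbitrary plan length and time-independent costs, we give algorithms for optimal planning and matching lower bounds.

- In the same setting, we classify approximation by resource augmentation. In deterministic domains, an arbitrarily small surplus saves an exponential. With nondeterministic effects, the problem remains Ackermann-hard at a factor $2^{2^{N^\delta}}$, where $N$ is the input size and $\delta>0$ is a constant. At a larger, still doubly exponential factor it falls into EXPSPACE.

The last item is the technical core. The closest earlier result, the Ackermann-hardness of blind energy games (Pérez, 2017), concerns exact resource accounting. Our lower bound survives an enormous multiplicative error in every production step.

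| Plans and domains | Polynomial length | Binary length | Arbitrary length | Arbitrary length, fixed $\rho>1$ |
|---|---|---|---|---|
| optimistic | $\mathrm F\Delta_2^P$ | FPSPACE | PSPACE | PSPACE |
| secure, nonnegative or fluent-independent | $\mathrm F\Delta_4^P$ | $\mathrm{FP}^{\mathrm{NEXP}}$ | EXPSPACE | EXPSPACE |
| secure, deterministic | in $\mathrm F\Delta_4^P$ | $\mathrm{FP}^{\mathrm{NEXP}}$ | 2-EXPSPACE | EXPSPACE |
| secure, general | $\mathrm F\Delta_4^P$ | $\mathrm{FP}^{\mathrm{NEXP}}$ | ACK | ACK |

Table 1: Results for propositional $\mathcal K^\pm$. The four columns refer to computing an optimal plan, computing the optimal cost, admissible planning, and approximate planning. The last two assume time-independent costs. All entries except the one marked "in" are completeness results.

Section 2 reviews $\mathcal K^c$, and Section 3 extends it. Section 4 states the results, and Section 5 develops the transformation behind the lower bounds. Sections 6 and 7 discuss related work and open issues. The appendices contain the length bounds and the proofs of the theorems.

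## 2. Short Review of Language $\mathcal K^c$

We consider ground, well-typed domains whose background knowledge has been evaluated.

**States and transitions.** A state is a consistent set of fluent literals. A rule `caused f if B after A` derives `f` in the new state if `B` holds there and `A` holds for the old state and the executed actions. A transition $\langle s,A,s'\rangle$ is *legal* if the action set $A$ is executable in $s$ and $s'$ results from the rules under answer set semantics. Legal initial states are determined by the rules without an `after`-part, including those marked `initially`. Both kinds of legality can be tested in polynomial time (Eiter et al., 2004).

**Macros.** The statement `total f` chooses between `f` and `-f`. The statement `forbidden B after A` excludes everything that satisfies its body.

**Plans.** Let $P=\langle A_1,\dots,A_l\rangle$ be a sequence of action sets. A *trajectory along* $P$ consists of a legal initial state $s_0$ and legal transitions $\langle s_{i-1},A_i,s_i\rangle$ for $1\le i\le j$, where $0\le j\le l$. It is *complete* if $j=l$. The sequence $P$ is an *optimistic plan* if some complete trajectory ends in a goal state. It is a *secure plan* if, in addition, every incomplete trajectory can be extended by one step and every complete trajectory ends in a goal state.

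A domain is *deterministic* if each reachable state has at most one successor under each action set. It may still have many initial states.

**Costs.** In $\mathcal K^c$, an action has a nonnegative integer cost, which may depend on the step number. The cost of a plan is the sum of the costs of its actions.

## 3. Actions with Signed and Fluent-Dependent Costs

**Problem 1 [Charging Problem]** *A robot needs 4 units of energy to drive home. Its plug is wired in one of two ways, and it does not know which. There are two sockets. Each use of the matching socket supplies 3 units, and each use of the other drains 1 unit. Only one action is possible at a time. How much initial energy guarantees that the robot gets home?*

### 3.1 Syntax of $\mathcal K^\pm$

**Definition 3.1** *A $\mathcal K^\pm$ domain is a $\mathcal K^c$ domain together with statements*

```
charge c if B after A.
```

*where $c$ is an integer in binary and the body is as in a causation rule.*

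The domain is *nonnegative* if every such $c$ is nonnegative. It is *fluent-independent* if no such body mentions a fluent. Every $\mathcal K^c$ domain has both properties.

### 3.2 Semantics of $\mathcal K^\pm$

The *weight* of a transition is the sum of its action costs and of all charges whose bodies it satisfies. For a trajectory $T$ with weights $w_1,\dots,w_j$, define its consumption, production, and weight by

$$con(T)=\sum_i\max(w_i,0),\qquad pro(T)=\sum_i\max(-w_i,0),\qquad w(T)=con(T)-pro(T).$$

**Definition 3.2** *The cost of a secure plan $P$ is the maximum of $w(T)$ over all trajectories along $P$, complete or not. The cost of $P$ as an optimistic plan is the minimum, over its complete trajectories that reach the goal, of the largest weight of a prefix. A plan is* admissible *wrt. $b\in\mathbb N$ if its cost is at most $b$. It is* optimal *if it has least cost among the plans of the kind and length under consideration.*

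Thus the cost is the least budget that is never overdrawn. It is a natural number, so an optimal plan exists whenever a plan exists, even if production can be repeated forever. On $\mathcal K^c$ domains, the definition agrees with that of Eiter et al.

In Problem 1, driving at once has cost 4. Using the sockets alternately, twice each, and then driving is a secure plan of cost 1. This is optimal, since every first action consumes energy under some wiring.

**Definition 3.3** *Let $\rho\ge1$. A secure plan $P$ is* $\rho$-admissible *wrt. $b$ if every trajectory $T$ along $P$ satisfies*

$$con(T)\le\rho\,\bigl(b+pro(T)\bigr).$$

*For an optimistic plan, this is required of all prefixes of some complete trajectory that reaches the goal.*

For $\rho=1$ this is admissibility. In nonnegative domains it is the usual condition that the cost is at most $\rho b$. In general, cost at most $\rho b$ implies $\rho$-admissibility. Our lower bounds therefore apply to ordinary approximation of the cost as well.

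## 4. Computational Complexity

### 4.1 Complexity Classes

The classes $\mathrm F\Delta_{i+1}^P$ and $\mathrm{FP}^{\mathrm{NEXP}}$ consist of the functions computable in polynomial time with an oracle in $\Sigma_i^P$ and in NEXP, respectively. FPSPACE contains the functions with polynomially long output that are computable in polynomial space. A function $f$ reduces to $f'$ if $f(x)=h_2(x,f'(h_1(x)))$ for polynomial-time functions $h_1,h_2$.

EXPSPACE and 2-EXPSPACE refer to space $2^{\mathrm{poly}(N)}$ and $2^{2^{\mathrm{poly}(N)}}$. ACK is the class of problems decidable in time $F_\omega(\varphi(N))$ for some primitive recursive $\varphi$, where $F_\omega$ is the Ackermann function. Hardness for ACK refers to primitive recursive reductions. The bounds defining ACK absorb any primitive recursive overhead (Schmitz, 2016). Output tapes do not count towards space bounds.

### 4.2 Problem Setting

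We study the following tasks.

**Admissible Planning:** Given $b$ in binary, decide whether some plan is admissible wrt. $b$.

**Optimal Planning:** Compute an optimal plan or the optimal cost, or report that no plan exists.

**$\rho$-Approximate Planning:** Given $b$, answer "yes" if some plan is admissible wrt. $b$, and "no" if no plan is $\rho$-admissible wrt. $b$. Otherwise, either answer is allowed.

The plan length is either given or *arbitrary*. In the latter case, plans of all lengths compete, and we assume that action costs do not depend on the step number.

Throughout, $N$ is the input size and $n$ is the number of fluents, so there are at most $d=3^n$ states. We fix a bound $W\ge1$ on the absolute weights of transitions, obtained by adding up the absolute values of all charges and the largest costs of all actions. It has polynomially many bits.

### 4.3 Results

The first theorem contains Theorem 4.5 of Eiter et al. (2003), from which the hardness in part (i) is inherited.

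**Theorem 4.1 (Optimal planning with given length)** *For propositional $\mathcal K^\pm$ domains:*

*(i) At polynomial plan length, computing an optimal optimistic plan is $\mathrm F\Delta_2^P$-complete, and computing an optimal secure plan is $\mathrm F\Delta_4^P$-complete.*

*(ii) With the plan length in binary, computing the optimal cost is FPSPACE-complete for optimistic plans and $\mathrm{FP}^{\mathrm{NEXP}}$-complete for secure plans. Hardness holds for deterministic $\mathcal K^c$ domains with action costs 0 and 1.*

So the richer costs do not raise the complexity when the length is given. This changes when it is not.

**Theorem 4.2 (Optimal planning with arbitrary length)** *For propositional $\mathcal K^\pm$ domains with time-independent costs, admissible planning with arbitrary length is*

*(i) PSPACE-complete for optimistic plans;*

*(ii) EXPSPACE-complete for secure plans in nonnegative domains, and also in fluent-independent domains;*

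*(iii) 2-EXPSPACE-complete for secure plans in deterministic domains;*

*(iv) ACK-complete for secure plans in general.*

*In each case, the optimal cost and a shortest optimal plan can be computed within the same resource bound. Hardness holds for $b=0$, with all weights 0 in (i) and (ii), and with weights in $\{-1,0,1\}$ in (iii) and (iv).*

Since the lower bounds in (i) and (ii) use no weights, approximation does not help there. Cases (iii) and (iv) respond to it in opposite ways.

**Theorem 4.3 (Approximate planning)** *Consider secure plans of arbitrary length in propositional $\mathcal K^\pm$ domains with time-independent costs.*

*(i) In deterministic domains, $\rho$-approximate planning is EXPSPACE-complete for every rational $\rho>1$, fixed or given in binary. A plan that is $\rho$-admissible wrt. the optimal cost can be computed in exponential space, if a plan exists.*

*(ii) In general, $\rho$-approximate planning is ACK-complete for every fixed $\rho\ge1$. For some constant $\delta>0$, it is ACK-complete for $\rho=2^{2^{N^\delta}}$. Hardness holds with weights in $\{-1,0,1\}$, for $b=0$ as well as for $b=1$.*

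*(iii) For $\rho\ge4^dW$, $\rho$-approximate planning is in EXPSPACE.*

As $4^dW$ is doubly exponential in $N$, part (iii) shows that the factor in (ii) has the right number of exponentials. The three theorems are proved in Appendix B.

## 5. Transformation of Counter Programs to Planning

### 5.1 Translating Circuits to $\mathcal K^\pm$

Consider a transition system whose states are bit vectors $x$ and whose action sets are represented by bit vectors $a$. Suppose that circuits $I(x)$, $G(x)$, and $R(x,a,x')$ recognize its initial states, goal states, and transitions. Suppose also that the weight of a transition is $\sum_k c_kC_k(x,a,x')$, for integers $c_k$ and circuits $C_k$. We may assume that all gates are NAND gates. Introduce one fluent for each gate, and take the following program.

```
always:    total x_i.   executable a_j.   caused on.
           caused old_i after x_i.   caused did_j after a_j.
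           caused g if not g1.  caused g if not g2.   % g = NAND(g1,g2)
           forbidden not out_R after on.
           charge c_k if out_Ck.
initially: forbidden not out_I.
goal:      out_G
```

The circuits $I$ and $G$ read the fluents `x`, and the other circuits read `old`, `did`, and `x`. Once the `x_i` are chosen, the remaining rules are stratified and evaluate the circuits. Projection to $x$ is therefore a bijection between the trajectories of the program and those of the system, and it preserves actions, weights, and goals. The translation takes polynomial time and preserves determinism. From now on, we describe domains by polynomial-time conditions on bit vectors.

### 5.2 Translating Machines with Counters

A *machine* is a nondeterministic Turing machine with a given input and one tape of $2^m$ cells, where $m$ is given in unary. Each cell carries a counter. An instruction $(q,\sigma,q',\sigma',\mu,\kappa)$ lists the old state and symbol, the new state and symbol, the head move, and a command $\kappa\in\{\mathsf{nop},\mathsf{inc},\mathsf{dec},\mathsf{reset}\}$. The command applies to the counter of the scanned cell. Counters have no influence on which instructions are applicable.

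A computation is *$(g,\beta)$-feasible* if no counter becomes negative under the following reading: counters start at $\beta$, $\mathsf{inc}$ adds $g$, $\mathsf{dec}$ subtracts 1, and $\mathsf{reset}$ restores $\beta$.

The next construction lets each initial state watch one tape cell, an idea taken from Rintanen (2004).

**Lemma 5.1 (Plan correspondence)** *From a machine, one can construct in polynomial time a domain and a goal with the following properties.*

*(a) The actions are the instructions, and the secure plans are exactly the accepting computations, with one instruction per step.*

*(b) All weights are in $\{-1,0,1\}$. A secure plan is $\rho$-admissible wrt. $b$ iff the computation is $(\rho,\rho b)$-feasible.*

*(c) Without $\mathsf{reset}$, the domain is deterministic. If all commands are $\mathsf{nop}$, no charges are needed.*

*Proof.* A state is a triple $(q,h,\tau)$ of a control state, a head position, and a tag. The tags are $cell(i,\sigma)$, $ctr(i)$, $source$, and $sink$, where $i<2^m$. The initial states have the initial $q$ and $h$. Their tags are $source$, all $ctr(i)$, and all $cell(i,\sigma)$ in which $\sigma$ is the initial symbol of cell $i$. The goal is that $q$ is accepting.

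A transition requires exactly one action $(q,\sigma,q',\sigma',\mu,\kappa)$. It also requires that the control state is $q$, that $h+\mu$ is on the tape, and that the tag is not $cell(h,\sigma'')$ with $\sigma''\ne\sigma$. The successor has control state $q'$ and head position $h+\mu$. The tag is unchanged, with these exceptions:

- $cell(h,\sigma)$ becomes $cell(h,\sigma')$.
- If $\kappa=\mathsf{reset}$, then $ctr(h)$ becomes $sink$, and $source$ has two successors, tagged $source$ and $ctr(h)$.

The weight is $-1$ for $\mathsf{inc}$ and $+1$ for $\mathsf{dec}$ if the old tag is $ctr(h)$. All other weights are 0.

By induction on $j$, the trajectories of length $j$ along a computation satisfy the following.

1. They all end with the current control state and head position.
2. For each $i$, exactly one ends with a tag $cell(i,\cdot)$, and this tag holds the current symbol of cell $i$.
3. Exactly one ends with $source$, and all its weights are 0.
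4. For each $i$, exactly one ends with $ctr(i)$. Its production and consumption are the numbers of increments and decrements of counter $i$ since its last reset, or since the start if there was none.
5. All others end with $sink$, and their weights have been 0 since they lost their $ctr$ tag.

By 1 and 2, all these trajectories can be extended by an action set iff that set consists of one applicable instruction. This gives (a). For the trajectory $T$ in 4, the number $\rho b+\rho\,pro(T)-con(T)$ is the value of counter $i$ under the $(\rho,\rho b)$ reading. Together with 3 and 5, this gives (b). Part (c) is immediate. □

### 5.3 Counter Programs That Tolerate Overproduction

A *counter program* is a finite graph with an initial and a final node. Each edge carries $\mathsf{nop}$, or a command $\mathsf{inc}$, $\mathsf{dec}$, or $\mathsf{reset}$ on one of finitely many counters. A path is *executable with gain $g$* if it is $(g,0)$-feasible. The program *accepts with gain $g$* if such a path leads from the initial to the final node.

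Acceptance with gain 1 is the control-state reachability problem of vector addition systems with resets. We use two known facts about it. It is ACK-hard (Schnoebelen, 2010; see Schmitz, 2016). Without resets, it is EXPSPACE-hard under polynomial-time reductions (Lipton, 1976).

Fix an integer $\rho\ge2$. We make a program insensitive to gain $\rho$ by storing a number $h$ as a tower of exponentials of height $h$. When such a tower is built and then dismantled, the logarithms absorb the errors made on the way up.

We write `x += c` and `x -= c` for $c$ consecutive increments and decrements, and `x := 0` for a reset. The body of `loop` is repeated any number of times, possibly zero. The body of `loop10` is repeated at least ten times. The macros below use two scratch counters `t` and `y`. The first two macros are standard weak computations (cf. Mayr & Meyer, 1981).

```
Move(y,x):     x := 0; loop { y -= 1; x += 1 }
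Scale(x,p,q):  t := 0; loop { x -= q; t += 1 };
               x := 0; loop { t -= 1; x += p }

Init(x):  x := 0; x += 10
Up(x):    y := 0; y += 1; loop { x -= 1; Scale(y,ρ³,1) }; Move(y,x)
Down(x):  y := 0; loop10 { Scale(x,1,ρ³); y += 1 }; x -= 1; Move(y,x)
```

**Lemma 5.2 (One reversal)** *Let $x\notin\{t,y\}$. Consider `Init(x)`, followed by $h$ calls of `Up(x)` and then $k$ calls of `Down(x)`. Between the calls, all counters except $x$ may change arbitrarily.*

*(a) If $k\le h$, the calls can be executed with gain 1.*

*(b) If they can be executed with gain $\rho$, then $k\le h$.*

*Proof.* The scratch counters are reset before use, so their earlier values do not matter. With gain $g$, `Move` turns a value $v$ into at most $gv$, and `Scale` turns it into at most $g^2pv/q$. With gain 1 these bounds can be attained, provided in the second case that $q$ divides $v$.

(a) Let $e_0=10$ and $e_{i+1}=\rho^{3e_i}$. `Init` yields $e_0$. With $e_i$ rounds, `Up` can turn $e_i$ into $e_{i+1}$. With $e_i\ge10$ rounds, `Down` can reduce $e_{i+1}$ to 1, pass the decrement, and return $e_i$.

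(b) Let $u_0=10\rho$ and $u_{i+1}=\rho^{7u_i}$. `Init` yields $u_0$. If `Up` starts from $v$, then $y$ starts at $\rho$, and each of at most $v$ rounds multiplies it by at most $\rho^5$. The result is thus at most $\rho^{5v+2}$. Hence $x\le u_h$ after $h$ calls.

Now suppose that `Down` starts from $v$ and completes with $r$ rounds. Each round multiplies $x$ by at most $1/\rho$, and the subsequent decrement needs $x\ge1$. Therefore

$$v\ge\rho^r\ge\rho^{10}. \tag{1}$$

After the loop we have $y=\rho r$, so the result is at most $\rho^2r\le\rho^2\log_\rho v$.

Put $c=8\rho^2$, and note that $c\le\rho^5$. If $v\le c\,u_{i+1}$, the result of `Down` is at most

$$\rho^2(7u_i+5)\le8\rho^2u_i=c\,u_i .$$

Starting from $x\le u_h\le c\,u_h$, after $h$ calls of `Down` we thus have $x\le c\,u_0=80\rho^3<\rho^{10}$. By (1), no further call can complete. □

Lemma 5.2 allows only one change of direction. We therefore rebuild the tower after every decrement, which discards the accumulated error. With one more counter `z`, define:

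```
Dec(x):   Down(x);
          Init(z); loop { Down(x); Up(z) };
          Init(x); loop { Down(z); Up(x) }
```

Let $V$ be a counter program that does not use `t`, `y`, or `z`. The program $V_\rho$ first calls `Init(x)` for each counter $x$ of $V$. It then runs $V$ with increments, decrements, and resets replaced by `Up`, `Dec`, and `Init`, respectively.

**Proposition 5.3 (Gap)** *If $V$ accepts with gain 1, then $V_\rho$ accepts with gain 1. If $V_\rho$ accepts with gain $\rho$, then $V$ accepts with gain 1.*

*Proof.* Between two simulated commands, define the *height* of a counter $x$ of $V$ as the number of calls of `Up(x)` since the last `Init(x)`. At such moments, no `Down(x)` has occurred since that `Init(x)`. The macros `Init`, `Up`, and `Down` change only their argument and the scratch counters. So Lemma 5.2 applies to $x$ and to $z$ separately.

For the first claim, follow an accepting path of $V$, executing the macros as in the proof of Lemma 5.2(a). When a counter of value $h\ge1$ is decremented, run both loops of `Dec` exactly $h-1$ times. The heights then always equal the counter values of $V$, and all calls are executable.

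For the second claim, take an accepting path of $V_\rho$ with gain $\rho$, and consider the underlying path of $V$. We show by induction that this path is executable with gain 1, and that each counter value is at least the corresponding height. Increments and resets clearly preserve this. Suppose that `Dec(x)` starts at height $h$ and that its loops run $r$ and $r'$ times. Lemma 5.2(b) gives $1+r\le h$ when applied to $x$, and $r'\le r$ when applied to $z$. Thus $h\ge1$, so the decrement is executable in $V$. The new height is $r'\le h-1$, which maintains the invariant. □

## 6. Related Work

Theorem 4.1 extends Theorem 4.5 of Eiter et al. (2003). That paper also observes that admissible planning is complete for PSPACE and NEXP, respectively, when the given length is unrestricted. This yields upper bounds for the optimal cost in $\mathcal K^c$, but not $\mathrm{FP}^{\mathrm{NEXP}}$-hardness. Our proof encodes oracle answers in an objective value, following Krentel (1988). Malizia (2024) uses the same principle to characterize $\mathrm P^{\mathrm{NEXP}}$.

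Plan existence is PSPACE-complete in classical planning (Bylander, 1994) and EXPSPACE-complete in conformant planning (Haslum & Jonsson, 1999; Rintanen, 2004). The lower bounds in Theorem 4.2(i) and (ii) restate these facts for $\mathcal K$. Speck et al. (2021) show that state-dependent costs leave classical planning in PSPACE.

Our notion of cost is the initial credit of energy games (Bouyer et al., 2008). For infinite plays under partial observation, Degorre et al. (2010) show that a fixed credit can be tested, while the existence of a sufficient credit is undecidable. Pérez (2017) proves the fixed-credit problem ACK-complete, with hardness for blind games. Theorem 4.2(iv) is the counterpart for plans that must reach a goal. Theorem 4.3(ii) goes beyond these exact results by establishing hardness across a gap.

Theorem 4.2(iii) applies the bounds of Lipton (1976) and Rackoff (1978) in exponential dimension, as Baumann et al. (2020) do for succinct Petri nets. Shortest exact covering runs can be doubly exponential in the dimension; see Künnemann et al. (2023) for the tight bound. Lemma A.2(b) below modifies Rackoff's induction to obtain a singly exponential bound under resource augmentation. We are not aware of earlier versions of that bound or of Proposition 5.3.

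## 7. Conclusion and Outlook

We have classified optimal propositional planning with signed, fluent-dependent costs for polynomial and binary plan length, and, with time-independent costs, for arbitrary plan length. In the last setting, uncertainty about the initial state alone gives an elementary problem, which a small surplus makes exponentially easier. Nondeterministic effects give a problem that has no primitive recursive algorithm under any constant factor of surplus.

Our results do not cover non-ground domains, priority levels, or time-dependent costs at arbitrary length. It would also be useful to identify restricted forms of nondeterminism for which Theorem 4.3(i) still holds.

## Appendix A. Search and Length Bounds

The *belief graph* has the nonempty sets of states as nodes. It has an edge labeled $A$ from $B$ to $B'$ if every state in $B$ has an $A$-successor and $B'$ is the set of all these successors. Secure plans are the paths from the set of legal initial states to a set of goal states. So if a secure plan exists, there is one of length below $2^d$, and the optimal secure cost over all lengths is at most $2^dW$. Likewise, the optimal optimistic cost is at most $dW$.

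The next lemma uses the belief functions of Degorre et al. (2010), which we call profiles.

**Lemma A.1 (Bounded search)** *Given $L$, $b$, and a rational $\rho\ge1$, one can decide whether a secure plan of length at most $L$ is $\rho$-admissible wrt. $b$, and print a shortest such plan, in space polynomial in $N$, $d$, $\log L$, and the sizes of $b$ and $\rho$. For optimistic plans, the dependence on $d$ can be dropped.*

*Proof.* The *profile* $p_j$ is defined on the last states of the trajectories of length $j$. It maps $s$ to the least value of $\rho(b+pro(T))-con(T)$ over those trajectories $T$ that end in $s$. Thus $p_0$ equals $\rho b$ on the legal initial states, and

$$p_{j+1}(s')=\min\bigl(p_j(s)+\rho\max(-w,0)-\max(w,0)\bigr).$$

Here the minimum ranges over the legal transitions $\langle s,A_{j+1},s'\rangle$ with $s\in\operatorname{dom}p_j$, and $w$ is the weight of the transition.

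A sequence of length $l$ is a secure, $\rho$-admissible plan iff the following hold:

- $\operatorname{dom}p_0$ is nonempty;
- for $j<l$, every state in $\operatorname{dom}p_j$ has an $A_{j+1}$-successor;
- $\operatorname{dom}p_l$ consists of goal states;
- all profile values are nonnegative.

Guess the action sets one at a time, storing only the current profile and step number. Savitch's theorem makes this deterministic. To print a shortest plan, first find its length. Then repeatedly select an action set after which the same test succeeds for the remaining steps. For optimistic plans, store one guessed state and its value in place of the profile. □

Now consider a directed multigraph with at most $\nu$ nodes and a set of target nodes, whose edges carry integer vectors in $[-W,W]^k$. Define $con_i$ and $pro_i$ for each coordinate $i$ as before. A path is *$\rho$-affordable from* $e\in\mathbb N^k$ if each of its prefixes satisfies $con_i\le\rho(e_i+pro_i)$ for all $i$. The *credit* after a prefix is the vector $e+pro-con$.

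**Lemma A.2 (Short paths)** *Suppose that some path $\pi$ from a node $v$ to a target is 1-affordable from $e$. Then there is a path from $v$ to a target that is*

*(a) 1-affordable from $e$ and of length at most $(2\nu^2W)^{(k+1)!}$.*

*For each $0<\varepsilon\le1$, there is also one that is*

*(b) $(1+\varepsilon)$-affordable from $e$ and of length at most $\nu\,k!\,(5\nu W/\varepsilon)^k$.*

*Proof.* In both parts we establish, by induction on $k$, a length bound $L_k$ that is independent of $v$ and $e$. A simple path gives $L_0=\nu$. For $k\ge1$, write $L=L_{k-1}$.

(a) This is Rackoff's argument. Let $\pi_1$ be the shortest prefix of $\pi$ after which some coordinate $i$ has credit at least $WL$. If there is none, let $\pi_1=\pi$. Deleting loops between equal pairs of node and credit shortens $\pi_1$ to at most $\nu(WL)^k$ edges.

If a remainder of $\pi$ is left, ignore coordinate $i$ and shorten the remainder to length at most $L$ by induction. The credit $WL$ pays for it in coordinate $i$. So we may take $L_k=\nu(WL)^k+L$. The numbers $M_k=2\nu WL_k$ satisfy $M_k\le M_{k-1}^{k+1}$ and $M_0=2\nu^2W$, which gives the bound.

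(b) Here we count how often a coordinate changes. Put $H=\lceil2WL/\varepsilon\rceil\le3WL/\varepsilon$. Let $\pi_1$ be the shortest prefix in which some coordinate $i$ is nonzero on $H$ edges. If there is none, let $\pi_1=\pi$.

At most $kH$ edges of $\pi_1$ carry a nonzero vector. Delete the cycles from the stretches of zero edges before, between, and after them. This leaves at most $(kH+1)\nu$ edges and preserves the sequence of nonzero vectors. If $\pi_1=\pi$, we are done.

Otherwise, let $c$ and $p$ be the consumption and production vectors of $\pi_1$. The remainder of $\pi$ is 1-affordable from $e'=e+p-c$. By induction, we can replace it by a path $\pi_2$ of length at most $L$ that is $(1+\varepsilon)$-affordable from $e'$ in all coordinates $j\ne i$. Let $c'$ and $p'$ be the consumption and production of any prefix of $\pi_2$. For $j\ne i$,

$$c_j+c'_j\le c_j+(1+\varepsilon)(e_j+p_j-c_j+p'_j)\le(1+\varepsilon)(e_j+p_j+p'_j).$$

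In coordinate $i$ we have $c_i+p_i\ge H$ and $e_i+p_i\ge\max(c_i,p_i)$, so $e_i+p_i\ge H/2$. Hence

$$c_i+c'_i\le e_i+p_i+WL\le e_i+p_i+\varepsilon H/2\le(1+\varepsilon)(e_i+p_i).$$

The combined path is therefore $(1+\varepsilon)$-affordable from $e$. Its length is at most $(kH+1)\nu+L\le(5k\nu W/\varepsilon)L$, and we take the last expression as $L_k$. □

## Appendix B. Proofs

We prove Theorem 4.3 before Theorem 4.2. The lower bound of Theorem 4.2(iv) comes from Theorem 4.3(ii). The upper bound of Theorem 4.3(ii) comes from Theorem 4.2(iv), whose membership proof is independent.

**Proof of Theorem 4.1.** *Membership (i).* Consider the query whether an admissible plan wrt. $b$ exists whose bit encoding has a given prefix. For optimistic plans this is in NP, since we can guess the plan and a trajectory.

For secure plans it is in $\Sigma_3^P$. Indeed, the query asks whether there *exist* a plan with that prefix and a legal initial state such that the following holds for *all* trajectories $T$ along the plan: $w(T)\le b$; if $T$ is complete, it reaches the goal; otherwise, there *exists* a next state.

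Binary search over $[0,lW]$ finds the optimal cost. Polynomially many further queries fix the bits of an optimal plan.

*Hardness (i).* This is the hardness part of Theorem 4.5 of Eiter et al. (2003), as $\mathcal K^c$ is a fragment of $\mathcal K^\pm$.

*Membership (ii).* Optimistic admissibility is in PSPACE, by guessing a trajectory step by step. Secure admissibility is in NEXP, by guessing the plan and computing its profiles. Binary search over $[0,lW]$ takes polynomially many queries.

*Hardness (ii), secure plans.* Let $f$ be computed by a polynomial-time transducer with oracle $\Omega\in\mathrm{NEXP}$. We may assume that on input $x$, whatever answers it receives, the transducer runs in polynomial time, asks exactly $k$ queries, and outputs a natural number below $2^r$. Here $k$ and $r$ are polynomials in $|x|$.

Construct a machine that guesses an answer string $y\in\{0,1\}^k$ and runs the transducer with these answers, obtaining an output $o(y)$. For each positive answer, it guesses and checks an accepting computation for the query, and it rejects if the check fails. Reading $y$ as a binary number with the first answer most significant, it then executes a distinguished instruction exactly

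$$(2^k-1-y)\,2^r+o(y)$$

times. Finally it accepts and idles. All its commands are $\mathsf{nop}$. For some $m$ polynomial in $|x|$, it uses fewer than $2^m$ cells and steps before idling.

Apply Lemma 5.1, set the plan length to $2^m$, and give cost 1 to the distinguished instruction and cost 0 to all others. This is a deterministic $\mathcal K^c$ domain.

The correct answer string $y^*$ admits an accepting computation. A string $y>y^*$ does not: at the first position where the two differ, it answers positively a query that is not in $\Omega$. A string $y<y^*$ has larger cost, because $o(y^*)<2^r$. So the optimal cost is $(2^k-1-y^*)2^r+f(x)$, and its remainder modulo $2^r$ is $f(x)$.

*Hardness (ii), optimistic plans.* For $f\in\mathrm{FPSPACE}$, take a deterministic polynomial-space machine that computes $f(x)$, encoded as a number. Let it then execute an instruction of cost 1 exactly $f(x)$ times, accept, and idle. By Section 5.1, we can use its whole configurations as states and its instructions as actions. With an exponential bound on its running time as the plan length, the optimal cost is $f(x)$. □

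**Proof of Theorem 4.3.** *Part (i).* Let a deterministic domain have $k$ legal initial states, where $1\le k\le d$. (If there are none, there is no plan.) Its *product graph* has the $k$-tuples of reachable states as nodes, so $\nu\le d^d$. An action set labels an edge if every component has a successor under it, and the edge carries the $k$ weights. Secure plans are the paths from the tuple of initial states to a tuple of goal states. A plan is $\rho$-admissible wrt. $b$ iff its path is $\rho$-affordable from $(b,\dots,b)$.

Let $L$ be the bound of Lemma A.2(b) for $\varepsilon=\min(\rho-1,1)$. Then

$$\log L=O\bigl(d\,(d\log d+\log W+\log(1/\varepsilon))\bigr),$$

which is singly exponential. Answer "yes" iff a plan of length at most $L$ is $\rho$-admissible wrt. $b$. This is correct by Lemma A.2(b), and it takes exponential space by Lemma A.1.

The least $b\le2^dW$ that passes this test is at most the optimal cost. The plan printed for it is therefore $\rho$-admissible wrt. the optimal cost.

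For hardness, apply Lemma 5.1 to an exponential-space Turing machine whose commands are all $\mathsf{nop}$. The domain is deterministic, all weights are 0, and a secure plan exists iff the machine accepts.

*Part (ii).* Membership follows from Theorem 4.2(iv). For hardness, let $V$ be a counter program of size $m\ge2$. Put $\rho=2^{2^m}$ and $\beta=\rho^2$.

Construct a machine that follows a path of $V_\rho$, using the counters of its first cells, and that repeats each increment and each decrement $\beta+1$ times. Its finite control stores $V$ and the macros. All repetition counts are fixed polynomials in $\rho$, so they have $O(2^m)$ bits. The machine computes them and counts them down on its tape, using $\mathsf{nop}$ instructions. It needs $2^{O(m)}$ cells and can be constructed in time polynomial in $m$. Apply Lemma 5.1.

Suppose that $V$ accepts with gain 1. Then so does $V_\rho$, by Proposition 5.3. The repetitions only multiply all counter values by $\beta+1$. So the machine has a $(1,0)$-feasible accepting computation, and a secure plan of cost 0 exists.

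Conversely, suppose that some secure plan is $\rho'$-admissible wrt. $b$, where $\rho'\le\rho$ and $b\le\rho$. It is then $\rho$-admissible wrt. $\rho$, so its computation is $(\rho,\beta)$-feasible. After each block of repetitions, a counter holds $\beta+(\beta+1)v$, where $v$ is the integer obtained for that counter along the underlying path of $V_\rho$ with gain $\rho$. This quantity is nonnegative only if $v\ge0$. Hence $V_\rho$ accepts with gain $\rho$. By Proposition 5.3, $V$ accepts with gain 1.

The reduction is thus correct for all $\rho'\le\rho$ and for $b\in\{0,1\}$. Its output has size $N\le m^c$ for a constant $c$, so $2^{2^{N^{1/c}}}\le\rho$, and we take $\delta=1/c$. For a fixed factor $\rho'$, pad $V$ until $\rho'\le\rho$.

*Part (iii).* If $b\ge1$, answer "yes" iff a secure plan exists. This is correct, since every trajectory along a shortest secure plan consumes at most $2^dW\le\rho b$.

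If $b=0$, call a plan *cautious* if no trajectory along it has positive consumption and zero production. Answer "yes" iff a cautious secure plan exists. To test this, attach to each state a bit recording whether production has occurred. Form the belief graph on these pairs, and delete every edge on which a pair with bit 0 has a transition of positive weight. This graph has at most $4^d$ nodes.

Every plan admissible wrt. 0 is cautious. Conversely, along a shortest cautious secure plan, each trajectory $T$ satisfies either $con(T)=0$, or $pro(T)\ge1$ and $con(T)\le4^dW\le\rho$. That plan is therefore $\rho$-admissible wrt. 0. Both tests are reachability problems solvable in exponential space. □

**Proof of Theorem 4.2.** *Membership.* In each case we bound the length $L$ of a shortest plan that is admissible wrt. $b$, and then apply Lemma A.1 with $\rho=1$. Trying $b=0,1,\dots$ up to $dW$ (optimistic) or $2^dW$ (secure) gives the optimal cost and a shortest optimal plan.

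(i) Apply Lemma A.2(a) with $k=1$ to the graph of legal transitions. This gives $L\le(2d^2W)^2$, so $\log L$ is polynomial.

(ii) In a fluent-independent domain, each edge of the belief graph has a single weight. Lemma A.2(a) with $k=1$ gives $L\le(2\cdot4^dW)^2$. In a nonnegative domain, the profiles of an admissible plan take values in $\{0,\dots,b\}$. A shortest such plan repeats no profile, so $L\le(b+2)^d$. In both cases $\log L$ is singly exponential, also for $b$ as large as $2^dW$.

(iii) Apply Lemma A.2(a) to the product graph, with $k\le d$ and $\nu\le d^d$. Then $\log L\le(d+1)!\,\log(2d^{2d}W)$, which is doubly exponential.

(iv) Let $P=\langle A_1,\dots,A_l\rangle$ be a shortest secure plan admissible wrt. $b$, and let $B_0,\dots,B_l$ be its path in the belief graph. For $s\in B_j$, let $r_j(s)$ be the largest total weight of a sequence of legal transitions that starts in $s$ and follows a prefix of $A_{j+1},\dots,A_l$. The empty prefix is included. For $s\notin B_j$, put $r_j(s)=0$. Then $0\le r_j(s)\le(l-j)W$.

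We claim that there are no $i<j$ with $B_i=B_j$ and $r_j\le r_i$ componentwise. Otherwise, delete $A_{i+1},\dots,A_j$. The result is secure, because $B_i=B_j$. Its trajectories of length at most $i$ are trajectories along $P$. A longer one reaches some $s\in B_i$ after $i$ steps with some weight $w$, and its total weight is at most

$$w+r_j(s)\le w+r_i(s)\le b.$$

The last inequality holds because $w+r_i(s)$ is the weight of a trajectory along $P$. So the shorter plan is admissible, a contradiction.

Let $\chi_j$ be the characteristic vector of $B_j$, and put

$$x_i=(\chi_{l-i},\ \mathbf 1-\chi_{l-i},\ r_{l-i})\in\mathbb N^{3d},\qquad 0\le i\le l.$$

By the claim, there are no $i<j$ with $x_i\le x_j$. Moreover, all entries of $x_i$ are at most $(i+1)W$. The quantitative form of Dickson's Lemma states that a sequence in $\mathbb N^D$ with these two properties has length at most $F_\omega(\varphi(D+W))$, for a fixed primitive recursive $\varphi$ (Figueira et al., 2011; Schmitz, 2016). With this bound for $D=3d$, Lemma A.1 places the problem in ACK.

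*Hardness.* For (i), encode a polynomial-space machine as in the proof of Theorem 4.1, with all costs 0. For (ii), use the domains from the hardness proof of Theorem 4.3(i). Case (iv) follows from the hardness part of Theorem 4.3(ii).

For (iii), let $\Lambda$ be a language in 2-EXPSPACE. Padding its words to a suitable exponential length gives a language in EXPSPACE. By Lipton's theorem, we can thus compute from $x$, in exponential time, a counter program $V_x$ without resets that accepts with gain 1 iff $x\in\Lambda$.

Construct a machine that writes $V_x$ on its tape and then follows a path of $V_x$ nondeterministically, accepting at the final node. It performs each command for counter $i$ at cell $i$, and all its other instructions carry $\mathsf{nop}$. This machine uses exponentially many cells and can be constructed from $x$ in polynomial time. By Lemma 5.1, it yields a deterministic domain with weights in $\{-1,0,1\}$ that has a secure plan of cost 0 iff $x\in\Lambda$. □
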